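# Localization by noisy function values for variationally coherent minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin and Stojkovska proved almost sure convergence of a method that starts with a noisy line search and then switches to Stochastic Approximation (SA). Their main assumption is variational coherence, $(x-x^*)^T\nabla f(x)\ge\beta(\|x-x^*\|)>0$ for $x\ne x^*$. We replace the line search by a cutting-plane phase that uses only noisy function values. Under a subset of their assumptions, the new method converges almost surely. Given bounds on the problem constants and a bound $R$ on the initial distance, it also settles in a prescribed neighborhood of $x^*$, with prescribed probability, after $\exp(O(\sqrt{\ln R}))$ observations in fixed dimension. In dimension at least three, their method and every method that reads only noisy gradients need $\Omega(R^2)$ observations in the worst case.

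If the function noise has zero mean, and if its standard deviation and the gradient grow at most linearly, then neither gradients nor problem constants are needed. In that case $N$ noisy values give $\beta(\|x(N)-x^*\|)=O(N^{-1/2}\ln^6N)$ almost surely. The exponent $1/2$ is minimax optimal, even for convex functions.

**Key words.** noisy function, stochastic approximation, variational coherence, derivative-free optimization, ellipsoid method.

**AMS subject classification.** 90C15, 62L20, 90C56, 90C60

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

where $f$ is continuously differentiable, with gradient $g$ and minimizer $x^*$. The $k$th observation, made at a point $x$, returns one of

$$F_k(x)=f(x)+\xi_k(x),\qquad G_k(x)=g(x)+\varepsilon_k(x),$$

where $\xi_k$ and $\varepsilon_k$ are noise terms. The shape of $f$ is restricted only by the requirement that

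$$\beta(r)=\inf_{\|x-x^*\|\ge r}(x-x^*)^Tg(x)\tag{2}$$

be positive for $r>0$. This is the classical condition for the SA method of Robbins and Monro [16], and it is a form of what is now called variational coherence [15, 20]. It allows nonconvex level sets and merely logarithmic growth.

SA is slow when it starts far from $x^*$. For this reason the GSLS method of Krejić, Lužanin and Stojkovska [9] takes Armijo steps while the observed gradient exceeds a threshold, and SA steps afterwards. Their main result [9, Corollary 3.1] is that $x_k\to x^*$ almost surely. It assumes bounded noise, a Lipschitz gradient, a nonsingular Hessian at $x^*$ and a sufficiently large threshold. It does not say how close to $x^*$ the switch occurs, or how much work it saves. The authors also name the dependence on gradient observations as a drawback.

Other descent directions were treated in [11], and a nonmonotone rule based on function values in [10]. Complexity bounds for noisy line search are given in [4, 7, 18]; see also [5]. They guarantee progress while the gradient is large relative to the noise. Under (2), however, the gradient at distance $R$ from $x^*$ may be of order $1/R$.

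For variationally coherent functions, regret bounds for gradient methods bring the average of $(x-x^*)^Tg(x)$ below $\eta$ with about $R^2/\eta^2$ bounded noisy gradients, see Orabona and Pál [15]. If the gradients are replaced by the finite differences of Kiefer and Wolfowitz [8], the usual balance of bias and variance gives a bound of order $R^4/\eta^4$. Anagnostides, Farina, Sandholm and Zhang [2] obtain logarithmic dependence on the accuracy under the related Minty condition, using an ellipsoid method with precise evaluations of $g$.

For convex functions, $\mathrm{poly}(n)/\eta^2$ noisy values suffice, up to logarithms [1, 3, 12]. The work closest to ours is that of Lee and Valiant [13], who minimize star-convex functions from function values in polynomial time. We take from them the idea of cutting an ellipsoid along the gradient of a Gaussian smoothing of a truncated monotone transform of $f$, with Gaussians of random widths. Their analysis uses the fact that $f-f(x^*)$ grows at least linearly along rays. Under (2), the growth along rays may be negligible compared with the variation across them.

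Our method rests on the following alternative. If $f$ varies noticeably near the center of the current ellipsoid, a variance identity shows that its level sets yield a cut at one of logarithmically many scales. If $f$ is nearly constant there and the errors are small, the center is already close to $x^*$. For large errors, we obtain a cut in the second case by eliminating candidate minimizers with Carathéodory's theorem. The use of simplices to turn comparisons of values into cuts goes back, for convex functions, to Nemirovsky and Yudin [14].

This improves the theorem of [9] in two ways.

1. Without the Hessian condition or bounded gradient noise, we obtain a two-phase method that converges almost surely for all values of its inputs. If the inputs are valid bounds, then with prescribed probability the switch occurs at a point with $f\le f(x^*)+3M$, where $M$ bounds the function noise. In fixed dimension this takes $\exp(O(\sqrt{\ln R}))$ observations (Theorem 4.1). For $n\ge3$, GSLS may need $\Omega(R^2)$ (Theorem 5.1).
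2. For zero-mean function noise of variance at most $\sigma^2$, a point with $\beta(\|x-x^*\|)\le\eta$ is found from $\mathrm{poly}(n)(1+\sigma^2/\eta^2)$ values, up to logarithms (Theorem 3.1). Under linear growth conditions this gives almost sure convergence, with a rate, without gradients or known constants (Corollary 3.1).

To our knowledge, neither bound was known for this class of functions.

Section 2 collects the assumptions and two known tools. Section 3 presents the localization method, and Section 4 combines it with SA under arbitrary bounded function noise. Lower bounds are proved in Section 5, and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, $B(x,r)$ is a closed ball, and $Z$ is a standard normal vector in $\mathbb R^n$. The $\sigma$-algebra $\mathcal F_k$ contains everything generated before the $k$th observation, including the point at which it is made. Random numbers drawn by a method are independent of the past. Each result uses some of the following assumptions.

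**A1** $\beta(r)>0$ for every $r>0$.

**A2** $E(\varepsilon_k(x)|\mathcal F_k)=0$ for all $k$ and $x$.

**A3** $\|g(x)\|^2+E(\|\varepsilon_k(x)\|^2|\mathcal F_k)\le\bar c(1+\|x-x^*\|^2)$ for all $k$ and $x$.

**A4** $g$ is Lipschitz continuous with constant $L>0$.

**A5** $|\xi_k(x)|\le M$ for all $k$ and $x$, where $M>0$.

These are the assumptions of [9], except that A5 there also bounds $\varepsilon_k$. Under A5 the function noise may be biased or adversarial. For the method without gradients we replace A2–A5 by the analogue of A2–A3 for function values.

**A6** $E(\xi_k(x)|\mathcal F_k)=0$ and $\|g(x)\|^2+E(\xi_k(x)^2|\mathcal F_k)\le\bar c(1+\|x-x^*\|^2)$ for all $k$ and $x$.

Under A1 the function $\beta$ is nondecreasing, $\beta(0)=0$, and integration along a ray gives

$$f(x^*+t(x-x^*))\le f(x)-\beta(t\|x-x^*\|)\ln(1/t),\qquad 0<t\le1.\tag{3}$$

In particular, $f$ is nondecreasing along rays from $x^*$.

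The SA method is

$$x_{k+1}=x_k-a_kG_k(x_k),\qquad a_k>0,\quad\sum_ka_k=\infty,\quad\sum_ka_k^2<\infty.\tag{4}$$

Its convergence is classical [17]. We recall the proof because we need uniformity in the starting point.

**Theorem 2.1.** *Under A1–A3, the sequence (4) converges to $x^*$ a.s. For all $d,r,\delta>0$ there is $k_0$, depending only on $d,r,\delta,\beta,\bar c$ and the gains, such that $\|x_0-x^*\|\le d$ implies*

$$P\Big(\sup_{k\ge k_0}\|x_k-x^*\|>r\Big)\le\delta.$$

**Proof.** Put $W_k=(1+\|x_k-x^*\|^2)\prod_{j\ge k}(1+\bar ca_j^2)-1$. Then $W_k\ge\|x_k-x^*\|^2$, and A2–A3 give

$$E(W_{k+1}|\mathcal F_k)\le W_k-2a_k\beta(\|x_k-x^*\|).$$

Hence $W_k$ converges a.s. and $2E\sum_ka_k\beta(\|x_k-x^*\|)\le W_0$. So $\|x_k-x^*\|$ converges a.s., and by A1 its limit is zero.

Choose $r'>0$ and $k_1$ so that $k\ge k_1$ and $\|x_k-x^*\|\le r'$ imply $W_k\le\delta r^2/2$. Choose $k_0$ so that $\delta\beta(r')\sum_{k_1\le k<k_0}a_k$ exceeds the largest possible $W_0$. By Markov's inequality, with probability at least $1-\delta/2$ some $k\in[k_1,k_0)$ has $\|x_k-x^*\|\le r'$. After the first such index, the nonnegative supermartingale $W$ exceeds $r^2$ with probability at most $\delta/2$. ∎

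The second tool is the shallow cut of the ellipsoid method [6, 14].

**Lemma 2.1.** *Let $\mathcal E=\{c+Au:\|u\|\le1\}$ with $A$ nonsingular, and let $\|v\|=1$. The set $\{c+Au:\|u\|\le1,\ v^Tu\le1/(2n)\}$ lies in an explicitly computable ellipsoid of volume at most $e^{-1/(16n)}\,\mathrm{vol}\,\mathcal E$.*

For $n\ge2$ the volume ratio is $\big(1+\frac{3}{4(n^2-1)}\big)^{(n-1)/2}\big(1-\frac1{2(n+1)}\big)$, and for $n=1$ it is $3/4$. We call this update *cutting $\mathcal E$ with $v$*.

## 3 The localization method

In this section an *evaluation* is an approximate value of $f$. Its error may depend on the past in any way. The method has positive inputs $R,S,\mu,\ell$ and $\delta\in(0,1)$, where $\mu$ measures the tolerated error. We require

$$\|x_0-x^*\|\le R,\qquad\|g\|\le S\ \text{ on }B(x_0,7n^{3/2}R),\tag{5}$$

$$\ell\ge C_0\ln\frac{2n(1+SR/\mu)}{\delta}.\tag{6}$$

Set

$$\gamma=\frac1{100\sqrt\ell},\qquad s=\frac{\gamma}{4n^{3/2}},\qquad K=\frac{32n}{\gamma},\qquad m=8\lceil C_1n^3\ell^2\rceil,$$

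$$r_0=\min\Big\{R,\frac{\mu}{2S}\Big\},\qquad T=\Big\lceil16n\Big(1+n\ln\frac{2R}{r_0}\Big)\Big\rceil=O(n^2\ell).$$

Here $C_1$, and after it $C_0$, are sufficiently large absolute constants. In particular, we may assume $12Te^{-\ell/2}\le\delta$.

Throughout, $U$ denotes a vector with law $N(0,s^2I)$, independent of everything else. The Gaussian tail bound gives

$$P\big(\|U\|>1/(8n)\big)=P\big(\|Z\|>50\sqrt{n\ell}\big)\le e^{-\ell}.\tag{7}$$

The first algorithm acts on $h(u)=f(c+Au)$, so that the current ellipsoid becomes the unit ball. It stops with failure if it is ever asked to evaluate $h$ outside that ball.

**ALGORITHM 1.** *Level test*

**Step 1.** Evaluate $h$ at $m$ independent copies of $U$. Let $q_-$ be the $(m/8)$th smallest and $q_+$ the $(m/8)$th largest value obtained. If $q_+-q_-\le K\mu$, return "flat".

**Step 2.** Let $\psi(t)$ be the projection of $(t-q_-)/(q_+-q_-)$ onto $[0,1]$.

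**Step 3.** Draw $\rho$ with $\ln(s/\rho)$ uniform on $[0,\ell]$, and then $y\sim N(0,(s^2-\rho^2)I)$. Draw independent copies $Z_1,\dots,Z_m$ of $Z$, obtain evaluations $\hat h_j$ of $h(y+\rho Z_j)$, and set

$$\hat w=\frac1m\sum_{j=1}^m\psi(\hat h_j)Z_j.$$

**Step 4.** If $\|\hat w\|\ge2\gamma$, return $v=\hat w/\|\hat w\|$. Otherwise go to Step 3, but stop with failure after $\lceil256\ell^2\rceil$ trials.

**ALGORITHM 2.** *Localization*

**Step 0.** Set $\mathcal E=B(x_0,2R)$ and $Q=x_0+[-2R,2R]^n$. Perform at most $T$ rounds of Steps 1–2, writing $\mathcal E=c+AB(0,1)$.

**Step 1.** If $c+AB(0,1/(2n))$ violates an inequality $p^Tx\le b$ defining $Q$, cut $\mathcal E$ with $A^Tp/\|A^Tp\|$ and begin the next round.

**Step 2.** Apply Algorithm 1 to $h(u)=f(c+Au)$. If it returns $v$, cut $\mathcal E$ with $v$. If it returns "flat", stop and output $c$. If it fails, stop without output.

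A cut in Step 1 removes no point of $Q$. Whenever Step 2 is reached, we have $c+AB(0,1/(2n))\subset Q$, and therefore

$$\|A\|\le4n^{3/2}R,\qquad\mathcal E\subset B(x_0,6n^{3/2}R).\tag{8}$$

The analysis has three parts. We show that the level test gives a correct answer, that "flat" certifies closeness to $x^*$, and that this answer occurs within $T$ rounds.

**Lemma 3.1.** *Let $h:\mathbb R^n\to\mathbb R$ be continuous and nondecreasing along rays from a point $u^*$ with $\|u^*\|\le1$. Let it have Lipschitz constant $4n^{3/2}SR$ on the unit ball. Suppose that (6) holds and that all evaluation errors are at most $\mu$. Then, with probability at least $1-e^{-\ell/2}$, Algorithm 1 either returns $v$ with $v^Tu^*\le1/(2n)$, or returns "flat" with numbers $q_\pm$ that satisfy*

$$q_+-q_-\le K\mu,\qquad P(h(U)<q_--\mu)\le\tfrac3{16},\qquad P(h(U)>q_++\mu)\le\tfrac3{16}.\tag{9}$$

**Proof.** Consider the exact values of $h$ at the points of Step 1. By the Dvoretzky–Kiefer–Wolfowitz inequality, except with probability $e^{-\ell}$, their empirical law is within $1/16$ of the law of $h(U)$ on every half-line. This gives the last two inequalities of (9), and also

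$$P(h(U)\le q_-+\mu)\ge\tfrac1{16},\qquad P(h(U)\ge q_+-\mu)\ge\tfrac1{16}.$$

Condition on such an outcome, and suppose that $q_+-q_->K\mu$. The function $\varphi=\psi\circ h$ takes values in $[0,1]$ and is nondecreasing along rays from $u^*$. Each of the events $\varphi(U)\le1/4$ and $\varphi(U)\ge3/4$ has probability at least $1/16$. Hence $\operatorname{Var}\varphi(U)\ge1/128$. Define

$$\Phi_\rho(y)=E\varphi(y+\rho Z),\qquad w(y,\rho)=\rho\nabla\Phi_\rho(y)=E[\varphi(y+\rho Z)Z].$$

Since $|\varphi-1/2|\le1/2$, we have $\|w\|\le1/2$.

*Some trial has a large $w$.* Let $Y_t$ be a standard Brownian motion in $\mathbb R^n$. Put $\rho_0=se^{-\ell}$ and $t_0=s^2-\rho_0^2$. The Itô isometry for the martingale $\Phi_{\sqrt{s^2-t}}(Y_t)$ gives

$$\operatorname{Var}\varphi(U)=\int_0^{t_0}E\|\nabla\Phi_{\sqrt{s^2-t}}(Y_t)\|^2dt+E\operatorname{Var}\big(\varphi(Y_{t_0}+\rho_0Z)\,\big|\,Y_{t_0}\big).$$

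After the substitution $t=s^2-\rho^2$, the integral equals $2\ell\,E\|w(y,\rho)\|^2$, with $(y,\rho)$ drawn as in Step 3. With $Z'$ an independent copy of $Z$, the last term equals

$$\tfrac12E\big(\varphi(Y_{t_0}+\rho_0Z)-\varphi(Y_{t_0}+\rho_0Z')\big)^2\le n\Big(\frac{4n^{3/2}SR\rho_0}{\mu}\Big)^2+e^{-\ell}\le\frac1{256}.$$

Here we used the Lipschitz bound when both points lie in the unit ball, (7) otherwise, and then (6). Thus $E\|w\|^2\ge1/(512\ell)$. Since $9\gamma^2\le1/(1024\ell)$ and $\|w\|^2\le1/4$, it follows that

$$P(\|w\|\ge3\gamma)\ge\frac1{256\ell}.$$

So, except with probability $e^{-\ell}$, at least one of $\lceil256\ell^2\rceil$ trials has $\|w\|\ge3\gamma$.

*Every trial estimates $w$ accurately.* Each coordinate of $\varphi(y+\rho Z)Z$ is bounded in absolute value by that of $Z$. We use Hoeffding's inequality for sub-Gaussian variables and the standard bound on the norm of a Gaussian matrix [19]. For large $C_1$, except with probability $2e^{-\ell}$,

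$$\Big\|\frac1m\sum_j\varphi(y+\rho Z_j)Z_j-w\Big\|\le\frac\gamma{16n},\qquad\big\|[Z_1,\dots,Z_m]\big\|\le2\sqrt m.$$

The evaluation errors change each coefficient $\varphi(y+\rho Z_j)$ by at most $1/K$. By the matrix bound, they change the average by at most $2/K=\gamma/(16n)$. Hence

$$\|\hat w-w\|\le\gamma/(8n).\tag{10}$$

In particular, a trial with $\|w\|\ge3\gamma$ is accepted in Step 4.

*Every accepted trial gives a valid cut.* The function

$$t\mapsto E\varphi\big(u^*+t(y+\rho Z-u^*)\big)=\Phi_{t\rho}\big(u^*+t(y-u^*)\big)$$

is nondecreasing. Differentiating at $t=1$ gives

$$\rho^{-1}w^T(y-u^*)+E\big[\varphi(y+\rho Z)(\|Z\|^2-n)\big]\ge0.$$

By the Cauchy–Schwarz inequality, the expectation is at most $\frac12\sqrt{2n}\le\sqrt n$. Therefore $w^T(u^*-y)\le s\sqrt n=\gamma/(4n)$.

By (7), $\|y\|\le1/(8n)$ except with probability $e^{-\ell}$. Then (10) gives $\hat w^T(u^*-y)\le\gamma/(2n)$. If $\|\hat w\|\ge2\gamma$, we obtain

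$$v^Tu^*\le\|y\|+\frac1{4n}\le\frac1{2n}.$$

Finally, each evaluation point has law $N(0,s^2I)$, so it leaves the unit ball with probability at most $e^{-\ell}$. All the exceptional events together have probability $O(n^3\ell^4)e^{-\ell}$. By (6), this is at most $e^{-\ell/2}$. ∎

**Lemma 3.2.** *Suppose that A1 holds, that $x^*\in c+AB(0,1)$, and that $h(u)=f(c+Au)$ satisfies (9). Then*

$$\beta(\|c-x^*\|)\le8(K+2)\mu/s.$$

**Proof.** Put $r=\|c-x^*\|$ and $\tau=s/8$, and suppose that $\beta(r)\tau>(K+2)\mu$. Let

$$X=c+AU,\qquad X'=x^*+e^\tau(X-x^*).$$

By symmetry, $P(\|X-x^*\|\ge r)\ge1/2$. Together with (9), this shows that with probability at least $1/8$ we have both $\|X-x^*\|\ge r$ and $q_--\mu\le f(X)\le q_++\mu$. On that event, (3) gives $f(X')>q_++\mu$. Also $f(X')\ge f(X)$ always. Hence

$$P(f(X')>q_++\mu)-P(f(X)>q_++\mu)\ge1/8.$$

On the other hand, let $u^*=A^{-1}(x^*-c)$. The Kullback–Leibler divergence of the law of $X$ from that of $X'$ is

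$$\frac n2(e^{-2\tau}-1+2\tau)+\frac{(1-e^{-\tau})^2\|u^*\|^2}{2s^2}\le n\tau^2+\frac{\tau^2}{2s^2}\le\frac1{64}.$$

By Pinsker's inequality, the total variation distance between the two laws is less than $1/8$. This is a contradiction. ∎

**Theorem 3.1.** *Suppose that A1 and (5) hold. For $\eta>0$ and $\delta\in(0,1)$, set*

$$\ell=C_2\ln\frac{2n(1+SR/\eta)}{\delta},\qquad\mu=\frac{\eta s}{8(K+2)}=\Theta\Big(\frac{\eta}{n^{5/2}\ell}\Big),$$

*where $C_2$ is a sufficiently large absolute constant.*

*(a) Algorithm 2 uses $O(n^5\ell^5)$ evaluations. If their errors are at most $\mu/2$, then with probability at least $1-\delta/2$ it outputs $c$ with $\beta(\|c-x^*\|)\le\eta$.*

*(b) Suppose that $E(\xi_k(x)|\mathcal F_k)=0$ and $E(\xi_k(x)^2|\mathcal F_k)\le\sigma^2$ on the ball in (5). Then such a point is obtained with probability at least $1-\delta$ from*

$$O\big(n^5\ell^6+n^{10}\ell^8\sigma^2/\eta^2\big)$$

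*observations of $F$. All implied constants are absolute.*

**Proof.** For large $C_2$, condition (6) holds. There are $O(n^2\ell)$ rounds, with $O(n^3\ell^4)$ evaluations in each.

(a) For $z\in B(x^*,r_0)$, put $f_z(x)=f(x-z+x^*)$. This function satisfies A1 with minimizer $z$ and the same $\beta$. By (5) and (8), on every ellipsoid reaching Step 2 it is $S$-Lipschitz and satisfies $|f_z-f|\le Sr_0\le\mu/2$. Our evaluations are therefore also evaluations of $f_z$, with errors at most $\mu$. So Lemma 3.1 applies to $f_z(c+Au)$ as long as $z\in\mathcal E$.

Call $z$ *lost* if the conclusion of that lemma fails for $f_z$ in some round that starts with $z\in\mathcal E$. Each $z$ is lost with probability at most $Te^{-\ell/2}$. By Fubini's theorem and Markov's inequality, with probability at least $1-3Te^{-\ell/2}\ge1-\delta/2$, the point $x^*$ is not lost and at most half of the volume of $B(x^*,r_0)$ is lost.

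On this event Algorithm 1 never fails. Since $B(x^*,r_0)\subset B(x_0,2R)\subset Q$, every point that is not lost stays in $\mathcal E$. But after $T$ cuts, Lemma 2.1 would give

$$\mathrm{vol}\,\mathcal E\le e^{-1}\,\mathrm{vol}\,B(x^*,r_0)<\tfrac12\,\mathrm{vol}\,B(x^*,r_0).$$

Hence some round returns "flat", with $x^*\in\mathcal E$ and (9) valid for $f$. Lemma 3.2 gives the claim.

(b) We use the median of means [14]. Form each evaluation as the median of $p=2\lceil\ell\rceil+1$ averages, each of $1+\lceil32\sigma^2/\mu^2\rceil$ observations. By Chebyshev's inequality, each average has error above $\mu/2$ with conditional probability at most $1/8$. The median therefore has such an error with probability at most $2^p8^{-p/2}\le2^{-\ell}$.

Compare the run with one in which every such inaccurate evaluation is replaced by the exact value. Part (a) applies to the latter run. The two runs differ with probability $O(n^5\ell^5)2^{-\ell}\le\delta/2$. Each evaluation costs $O(\ell(1+n^5\ell^2\sigma^2/\eta^2))$ observations, which gives the count. ∎

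We can now dispense with gradients and with all problem constants. For $j=1,2,\dots$, run the method of Theorem 3.1(b) from $x_0$ with

$$R=j,\qquad S=\sigma=j^2,\qquad\eta=\delta=2^{-j}.$$

Let $x(N)$ be the most recent output after $N$ observations, or $x_0$ if there is none.

**Corollary 3.1.** *Under A1 and A6, almost surely $x(N)\to x^*$ and*

$$\beta(\|x(N)-x^*\|)=O(N^{-1/2}\ln^6N).$$

**Proof.** By A6, the hypotheses of Theorem 3.1(b) hold for all large $j$. By the Borel–Cantelli lemma, almost surely every sufficiently late run outputs a point $c_j$ with $\beta(\|c_j-x^*\|)\le2^{-j}$.

In run $j$ we have $\ell=O(j)$, so the first $j+1$ runs use $O(j^{12}4^j)$ observations. If run $j$ is the last one completed after $N$ observations, then $N=O(j^{12}4^j)$. For $j\le\log_2N$ this gives $2^{-j}=O(N^{-1/2}\ln^6N)$. For larger $j$ we have $2^{-j}\le1/N$. Convergence follows from A1. ∎

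## 4 Bounded noise and the switch to SA

Under A5 the errors cannot be reduced by averaging, and Lemma 3.2 may give no information. We now show how to cut the ellipsoid after the answer "flat". Let $0<\beta_1\le\beta(1)$, and set

$$\kappa=\frac1{20(n+1)},\qquad\theta=\frac1{n+1}\exp\Big(-\frac{(K+2n+7)\mu}{\beta_1}\Big),\qquad D=\frac1{\kappa\theta}.$$

From the numbers $q_\pm$ of Algorithm 1, define the levels

$$b_0=q_++2\mu,\qquad b_i=q_--(2n+5-2i)\mu,\quad i=1,\dots,n+1.$$

The next algorithm maps one Gaussian vector to another by successive contractions toward candidate minimizers. A contraction toward the true minimizer cannot increase $f$, and a strong one must decrease it. A candidate that violates this is deleted. As before, a request for an evaluation outside the unit ball causes failure.

**ALGORITHM 3.** *Elimination*

**Step 0.** Let $\mathcal N\subset B(0,1)$ be a $\kappa\theta s$-net of the unit ball with at most $(3/(\kappa\theta s))^n$ points.

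**Step 1.** Draw $y\sim N(0,(1-\theta^2)s^2I)$. If $\lceil2\ell\rceil$ such draws have already been made, stop with failure instead.

**Step 2.** If $y/(1-\theta)\notin\operatorname{conv}\mathcal N$, return a unit vector $v$ with $v^Tu\le v^Ty/(1-\theta)$ for all $u\in\mathcal N$.

**Step 3.** By Carathéodory's theorem, write $y=\sum_{i=1}^{n+1}\lambda_iu_i$, where $u_i\in\mathcal N$, $\lambda_1\ge\dots\ge\lambda_{n+1}\ge0$ and $\sum_i\lambda_i=1-\theta$. For $i=0,\dots,n+1$, put

$$\Lambda_i=\theta+\sum_{j\le i}\lambda_j,\qquad U_i=\frac1{\Lambda_i}\Big(\theta U+\sum_{j\le i}\lambda_ju_j\Big).$$

Evaluate $h$ at $m$ fresh copies of $U_i$, and let $p_i$ be the fraction of the values that are at most $b_i$.

**Step 4.** If $p_{i-1}-p_i\ge5\kappa$ for some $i$, delete one such $u_i$ from $\mathcal N$ and go to Step 2. Otherwise go to Step 1.

**Lemma 4.1.** *There is $\ell_0$ such that the following holds whenever (6) holds and $\ell\ge\ell_0$. Algorithm 3 uses $\exp(O(\sqrt\ell))$ evaluations, and $D=\exp(O(\sqrt\ell))$. Suppose that the hypotheses of Lemma 3.2 hold, that all errors are at most $\mu$, and that $\|c-x^*\|\ge D$. Then, with probability at least $1-e^{-\ell/2}$, the algorithm returns $v$ with $v^Tu^*\le1/(2n)$, where $u^*=A^{-1}(x^*-c)$. The number $\ell_0$ and the implied constants depend only on $n$ and $\mu/\beta_1$.*

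**Proof.** Each pass through Step 4 deletes a point or discards $y$. Since $\ln(1/\theta)=O(\sqrt\ell)$, the bounds on $D$ and on the number of evaluations follow.

The point $U_i$ lies in the unit ball whenever $U$ does. We apply (7), Hoeffding's inequality and a union bound. Except with probability $\exp(O(\sqrt\ell)-\ell)$, all evaluation points lie in the unit ball, all draws satisfy $\|y\|\le1/(8n)$, and in every pass

$$P(h(U_i)\le b_i-\mu)-\kappa\le p_i\le P(h(U_i)\le b_i+\mu)+\kappa.\tag{11}$$

The probabilities in (11) refer to $U$ alone. We work on this event.

*A point near $u^*$ is never deleted.* With $t_i=\Lambda_{i-1}/\Lambda_i\in(0,1]$, we have

$$U_0=U,\qquad U_i=u_i+t_i(U_{i-1}-u_i),\qquad U_{n+1}=y+\theta U.$$

Suppose that $\|u_i-u^*\|\le\kappa\theta s$, and put $V=u^*+t_i(U_{i-1}-u^*)$. The vector $U_i$ is Gaussian, with standard deviation at least $\theta s$ in every direction. The vector $V$ is its translate by at most $\kappa\theta s$. So their laws differ by at most $\kappa$ in total variation, and (11) gives

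$$P(h(V)\le b_i-\mu)\le p_i+2\kappa.\tag{12}$$

If $i\ge2$, then $h(V)\le h(U_{i-1})$ and $b_{i-1}+\mu=b_i-\mu$. By (11) and (12), $p_{i-1}\le p_i+3\kappa$.

Let $i=1$. Since $\lambda_1$ is the largest weight, $\theta\le t_1\le(n+1)\theta$. Put $X=c+AU$. When $\|X-x^*\|\ge1/\theta$, inequality (3) gives

$$h(V)\le h(U)-(K+2n+7)\mu.$$

Since $q_+-q_-\le K\mu$, in that case $h(U)\le b_0+\mu$ implies $h(V)\le b_1-\mu$.

To bound the probability of the other case, let $d=\|c-x^*\|\ge D$. The component of $X-x^*$ along $c-x^*$ is normal with mean $d$. Whatever its variance, its density on $[-d/2,d/2]$ is at most $2/(d\sqrt{2\pi e})\le1/(2d)$. Hence

$$P(\|X-x^*\|<1/\theta)\le1/(\theta d)\le\kappa.$$

By (11) and (12), $p_0\le p_1+4\kappa$. Thus, for every $i$, the test in Step 4 does not delete $u_i$.

Consequently a point within $\kappa\theta s$ of $u^*$ remains in $\mathcal N$. Since $\theta\le1/2$, any returned vector satisfies

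$$v^Tu^*\le2\|y\|+\kappa\theta s\le1/(2n).$$

*A vector is returned.* Call $y$ *good* if $P(h(y+\theta U)<q_--\mu\mid y)\le3/8$. The unconditional law of $y+\theta U$ is that of $U$. By (9) and Markov's inequality, each draw is good with probability at least $1/2$.

For a good $y$, relations (9) and (11) and the equality $b_{n+1}=q_--3\mu$ give

$$p_0-p_{n+1}\ge\tfrac{13}{16}-\tfrac38-2\kappa>\tfrac14=5\kappa(n+1).$$

So every pass deletes a point until Step 2 returns a vector. The probability that all $\lceil2\ell\rceil$ draws are not good is at most $e^{-\ell}$. For $\ell\ge\ell_0$, the total exceptional probability is at most $e^{-\ell/2}$. ∎

The complete method is as follows. Each evaluation is now a single observation of $F$.

**ALGORITHM 4.** *Localization followed by SA*

**Step 0.** Choose $x_0$, $R\ge2$, $M,L,\beta_1>0$, $\delta\in(0,1)$, and gains as in (4). Set $\mu=2M$ and $S=8n^{3/2}LR+\mu$. Take the smallest $\ell\ge\ell_0$ that satisfies (6).

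**Step 1.** Run Algorithm 2 with one change: after the answer "flat", call Algorithm 3 and cut with the vector it returns. Finish after $T$ rounds or at the first failure.

**Step 2.** For the center $c$ of each round, observe $F$ on a $\sqrt{2M/L}$-net of $B(c,D+1)$ with at most $(1+(D+1)\sqrt{2L/M})^n$ points. Let $\hat x$ be the point with the smallest value observed in this step.

**Step 3.** Run SA from $\hat x$.

**Theorem 4.1.** *(a) Under A1–A3, the SA iterates of Algorithm 4 converge to $x^*$ a.s., for every choice of the inputs.*

*(b) Suppose that A1–A5 hold with the input values $L$ and $M$, that $\|x_0-x^*\|\le R$, and that $\beta_1\le\beta(1)$. Then Steps 1–2 use at most $\exp(C\sqrt{\ln R})$ observations, where $C$ depends only on $n,L,M,\beta_1,\delta$. With probability at least $1-\delta/2$,*

$$f(\hat x)\le f(x^*)+3M\qquad\text{and}\qquad\|\hat x-x^*\|\le e^{3M/\beta_1}.$$

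*(c) Under the hypotheses of (b), for every $r>0$ there is $k_0$, independent of $x_0$ and $R$, with the following property. With probability at least $1-\delta$, all iterates after the first $\exp(C\sqrt{\ln R})+k_0$ observations lie in $B(x^*,r)$.*

**Proof.** Steps 1–2 always finish, so (a) follows from Theorem 2.1 by conditioning on their outcome.

For (b), A4 and $g(x^*)=0$ imply (5). We also have $r_0\le1/2$ and $\ell=O(\ln R)$. The count now follows from Lemma 4.1.

Consider the rounds that precede the first one whose center lies within $D+1$ of $x^*$, or all rounds if there is no such center. In these rounds $\|c-z\|\ge D$ for every $z\in B(x^*,r_0)$. The errors are at most $M=\mu/2$. As in the proof of Theorem 3.1, Lemmas 3.1 and 4.1 therefore apply to every translate $f_z$ with $z\in\mathcal E$.

Call $z$ lost if the conclusion of either lemma fails for $f_z$ in one of these rounds. This has probability at most $2Te^{-\ell/2}$. So, with probability at least $1-6Te^{-\ell/2}\ge1-\delta/2$, the point $x^*$ is not lost and at most half of $B(x^*,r_0)$ is lost.

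On this event some center lies within $D+1$ of $x^*$. Otherwise all $T$ rounds would produce cuts that retain half of $B(x^*,r_0)$, which contradicts Lemma 2.1 and the choice of $T$.

Hence one of the points of Step 2 is within $\sqrt{2M/L}$ of $x^*$. By A4, its exact value is at most $f(x^*)+M$. By A5, $f(\hat x)\le f(x^*)+3M$. If $\|\hat x-x^*\|\ge1$, then (3) gives

$$f(\hat x)-f(x^*)\ge\beta_1\ln\|\hat x-x^*\|,$$

which proves the bound on the distance.

Part (c) follows from (b) and Theorem 2.1, applied with $d=e^{3M/\beta_1}$ and $\delta/2$. ∎

The first phase is cheaper if A5 is replaced by the assumption that the function noise has zero mean and a known uniform variance bound. Theorem 3.1(b) with $\eta=\beta_1/2$ then reaches $B(x^*,1)$ with $O(\ln^8R)$ observations. This bound replaces $\exp(C\sqrt{\ln R})$ in part (c).

## 5 Lower bounds

We first show that Theorem 4.1(c) fails for GSLS, and for every method that ignores function values.

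**Theorem 5.1.** *Let $n\ge3$. There is a family of problems, indexed by the minimizer $z\in\mathbb R^n$, that satisfies all assumptions of [9, Corollary 3.1] with constants independent of $z$ and has the following property. Let $R>0$, and let a randomized method output $\hat x$ after reading at most $R^2/24$ noisy gradients and no function values. Then, for some $z\in B(0,R)$,*

$$P(\|\hat x-z\|\le R/2)\le3/8.$$

*The same holds for GSLS with any threshold allowed in [9, Corollary 3.1].*

**Proof.** Let $f(x)=\frac12\ln(1+\|x-z\|^2)$. Then $\beta(r)=r^2/(1+r^2)$, $L=1$, the Hessian at $z$ is $I$, and

$$\|g(x)\|\le\min\{1/2,\ \|x-z\|^{-1}\}.$$

Let $\xi_k=0$, and let the coordinates of $G_k(x)$ be independent signs with mean vector $g(x)$. This noise has zero mean and norm at most $\sqrt n+1$.

Let $P_z$ be the law of the run, and let $P_\circ$ be its law when all signs are fair. A query at $x$ contributes

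$$-\tfrac12\sum_i\ln(1-g_i(x)^2)\le\|g(x)\|^2$$

to $\mathrm{KL}(P_\circ\|P_z)$. Take $z$ uniform in $B(0,R)$. The mean of $\|x-z\|^{-2}$ is largest at $x=0$, where it equals $n/((n-2)R^2)\le3/R^2$. Under $P_\circ$ the queries do not depend on $z$, so the mean divergence is at most $1/8$.

By Pinsker's and Jensen's inequalities, the mean total variation distance is at most $1/4$. Under $P_\circ$, the event $\|\hat x-z\|\le R/2$ has mean probability at most $2^{-n}\le1/8$. This proves the first claim.

At $x=z$ the gradient noise has norm $\sqrt n$, so every threshold allowed in [9] exceeds $\sqrt n$. Since $\|G_k\|=\sqrt n$, GSLS switches to SA at once, and its iterates do not depend on function values. ∎

The factor $\sigma^2/\eta^2$ in Theorem 3.1(b) is also necessary. The proof is the standard two-point argument.

**Theorem 5.2.** *Let $e_1$ be a unit vector and let $f_\pm(x)=2\eta\sqrt{1+\|x\mp2e_1\|^2}$. Suppose that a method observes only function values, with independent $N(0,\sigma^2)$ noise. If for both functions it outputs $\hat x$ with $\beta(\|\hat x-x^*\|)\le\eta$, with probability at least $3/4$ and within $N$ observations, then $N\ge\sigma^2/(64\eta^2)$.*

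**Proof.** Both functions are convex, and $\beta(1)=\sqrt2\,\eta>\eta$. A successful output is therefore within distance $1$ of the minimizer and identifies the sign. So the two laws of the run have total variation distance at least $1/2$. Since $|f_+-f_-|\le8\eta$, their divergence is at most $32N\eta^2/\sigma^2$. Pinsker's inequality gives the result. ∎

## 6 Conclusion

The motivation of [9] was that noisy function values should speed up SA far from the solution. We have proved that they can, under the assumptions of that paper. In fixed dimension $n\ge3$, and given bounds on the constants, they reduce the worst-case dependence on the initial distance from at least $R^2$ to less than any power of $R$. With zero-mean noise and linear growth they can replace gradients altogether, with the same optimal exponent as for convex functions.

These results concern oracle complexity, and we report no numerical experiments. The absolute constants are large. The power of $n$ in Theorem 3.1 is worse than the best known for convex functions, and the cost in Theorem 4.1 grows at least exponentially with $n$ and with $M/\beta_1$. We do not know whether $\exp(O(\sqrt{\ln R}))$ can be replaced by a power of $\ln R$ under arbitrary bounded noise.
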